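# Cycling and Undetected Infeasibility in Infeasible-Interior-Point Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the primal-dual infeasible-interior-point method for linear programming with its usual practical step rule: the primal and the dual each move a fixed fraction γ of the way to the boundary. We show that, for every γ in [0.99, 1) and every positive lower bound on the centering parameter, this method can fail. There is an open set of strictly feasible problems and starting points on which the iterates stay away from optimality. If the centering parameter is constant, they converge to a cycle of period four. There is also a strictly infeasible problem on which, from a suitable start, the iterates stay bounded and yield no certificate of infeasibility. Mehrotra's predictor-corrector method, with the same step rule, also fails on an open set. The starting points are far from central, and the dimensions of the examples are not explicit.

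## 1 Introduction

Within a few years of the invention of the simplex method, Hoffman [5] and Beale [2] showed that it can cycle. Their examples established that the safeguards used to prove termination are needed, however rarely they matter in practice.

Interior-point methods have a similar gap between what is run and what is analyzed. The infeasible-interior-point (IIP) method of Lustig, Marsten, and Shanno [8] computes a Newton direction and moves a fraction such as 0.9995 of the way to the boundary, separately in the primal and the dual. The convergence theorems of Kojima, Megiddo, and Mizuno [7], Zhang [18], Mizuno [11], and Potra [14] concern modified methods, which keep the iterates in a neighborhood of a central path. See Karimi and Tunçel [6] for later developments. To our knowledge, it has remained open whether the unmodified method always converges.

Todd [15] raised the corresponding question for infeasible problems. He observed that in practice the dual iterates usually diverge and, once scaled, give a certificate of infeasibility. To explain this, he showed that a projective transformation turns the iterates into "shadow" iterates of another Newton process. His convergence theorem is again for the safeguarded method of [7].

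The aim of this paper is to answer both questions in the negative, for all step fractions in [0.99, 1) and centering parameters bounded away from zero. The method can cycle on a strictly feasible problem, and it can fail to detect strict infeasibility. The cycling needs no degeneracy: it survives all small perturbations of the data and the starting point.

The closest negative results that we know concern other directions or other problems.

- Mascarenhas [9] showed that affine scaling, which has no centering term, can converge to a nonoptimal point with step fraction 0.999.
- Cartis [3] showed that a Mehrotra-type method can fail because its second-order corrector overwhelms the Newton direction.
- Wächter and Biegler [16] gave a failure of infeasible-start Newton methods on a nonconvex problem.
- Allamigeon et al. [1] proved exponential lower bounds for path-following methods, which do converge.

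Our construction borrows three ideas: Todd's projective change of variables, the weighting of constraints by repetition as in Deza et al. [4], and the stabilization of a periodic orbit by feedback, familiar from control theory [13].

Section 2 describes the method and states the results. Section 3 introduces a limiting form of the iteration, which we call the centering map. The main work is in Section 4, where we construct an attracting cycle of this map. Section 5 transfers the cycle to the IIP method, first for feasible and then for infeasible problems. Section 6 treats Mehrotra's method, and Section 7 contains concluding remarks.

## 2 The Method and the Results

We consider the pair

$$(P)\quad \min\ c^Tx,\quad Ax=b,\ x\ge0,\qquad\qquad (D)\quad \max\ b^Ty,\quad A^Ty+s=c,\ s\ge 0,$$

where $A$ is an $m\times n$ matrix of full row rank. Products of vectors are taken componentwise, and $e$ is the vector of ones. A *certificate of infeasibility* for $(P)$ is a pair $(\bar y,\bar s)$ with $A^T\bar y+\bar s=0$, $\bar s\ge0$, and $b^T\bar y>0$. As in [15], $(P)$ is *strictly infeasible* if it has a certificate with $\bar s>0$.

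### 2.1 The iteration

At a point $(x,y,s)$ with $x,s>0$, put $\mu:=x^Ts/n$, choose a centering parameter $\sigma$, and solve

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta s=c-A^Ty-s,\qquad s\Delta x+x\Delta s=\sigma\mu e-xs. \tag{2.1}$$

Write $T(x,d):=\sup\{t\ge0: x+td\ge0\}$. The next iterate is $(x+\alpha_P\Delta x,\ y+\alpha_D\Delta y,\ s+\alpha_D\Delta s)$, where

$$\alpha_P:=\min\{1,\gamma T(x,\Delta x)\},\qquad \alpha_D:=\min\{1,\gamma T(s,\Delta s)\}. \tag{2.2}$$

We call this *the IIP method*. It multiplies the primal and dual residuals by $1-\alpha_P$ and $1-\alpha_D$, so they never increase.

*Mehrotra's method* [10], in the form given in [17, Chapter 10], first solves (2.1) with $\sigma=0$ to obtain $(\Delta x^a,\Delta s^a)$. Let $\mu^a$ be the value of $\mu$ after steps of lengths $\min\{1,T(x,\Delta x^a)\}$ and $\min\{1,T(s,\Delta s^a)\}$ in these directions. The method sets $\sigma:=(\mu^a/\mu)^3$, subtracts $\Delta x^a\Delta s^a$ from the last right-hand side in (2.1), and then uses (2.2).

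### 2.2 Statement of the results

Throughout, we fix $\gamma\in[0.99,1)$ and $\underline\sigma\in(0,1]$, and write $\epsilon:=1-\gamma$. The examples depend on these constants.

**Theorem 2.1** *For some $m$ and $n$ there is a nonempty open set of tuples $(A,b,c,x_0,y_0,s_0)$, including some with feasible starting points, with the following properties.*

*(a) Both $(P)$ and $(D)$ are strictly feasible.*

*(b) For every choice of $\sigma_k\in[\underline\sigma,1]$, the iterates $(x_k,s_k)$ of the IIP method remain in a compact subset of the open positive orthant. In particular, $x_k^Ts_k$ is bounded away from zero.*

*(c) If $\sigma_k$ is a constant in this interval, the iterates converge to a cycle of four distinct strictly feasible points.*

**Theorem 2.2** *There are a strictly infeasible problem $(P)$ and a starting point, with $(y_0,s_0)$ strictly feasible in $(D)$, such that the following holds for every choice of $\sigma_k\in[\underline\sigma,1]$. The iterates of the IIP method are bounded, the step sizes are summable, and $b^Ty_k\le-1$ for all $k$. No subsequence of $(y_k,s_k)$ or of $(\Delta y_k,\Delta s_k)$, scaled by positive numbers, converges to a certificate of infeasibility.*

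**Theorem 2.3** *For some $m$ and $n$ there is a nonempty open set of tuples $(A,b,c,x_0,y_0,s_0)$, with $(P)$ and $(D)$ strictly feasible, on which the iterates $(x_k,s_k)$ of Mehrotra's method remain in a compact subset of the open positive orthant.*

## 3 The Centering Map

When the caps in (2.2) are inactive, the next iterate does not depend on the length of the direction. If $\sigma\mu$ is also much larger than the products $x_is_i$ that determine the steps, then $\sigma$ drops out of the iteration. We now define the resulting limit.

A *system* is a pair of affine subspaces $\mathcal P,\mathcal D\subseteq\mathbf R^N$ whose direction spaces $W,W'$ have dimensions adding to $N$. It is *orthogonal* if $W'=W^\perp$. Orthogonal systems are exactly those defined by the equations of a dual pair of linear programs. We use other systems only as an intermediate device.

At a positive point $z=(x,s)\in\mathcal P\times\mathcal D$, the *centering direction* is the solution of

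$$\dot x\in W,\qquad \dot s\in W',\qquad s\dot x+x\dot s=e. \tag{3.1}$$

This is unique for orthogonal systems, and it will be unique for the others that we use. A step with *lengths* $(p,q)$ leads to $(x+p\dot x,\ s+q\dot s)$. The *centering map* $F$ takes the step with

$$p=\gamma T(x,\dot x),\qquad q=\gamma T(s,\dot s),$$

provided these are finite. Thus, on each side, the smallest ratio of a new component to the old one is $\epsilon$.

We also allow some coordinates to be declared *ballast*. For these, the equation in (3.1) is replaced by $\dot x_i+\dot s_i=0$. They are unrestricted in sign and are ignored in computing $T$. They model coordinates in which $x_i$ and $s_i$ are both very large.

**Definition 3.1** *An attracting cycle consists of four distinct points $z^k$, indexed modulo 4, such that:*

- *$F(z^k)=z^{k+1}$;*
- *at each step, the ratio $\epsilon$ is attained by exactly one primal and one dual component, so that $F$ is smooth near $z^k$;*
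- *the derivative of $F^4$ at $z^0$ has spectral radius less than one.*

**Lemma 3.1** *Given an attracting cycle, there are norms $|\cdot|_k$, indexed modulo 4, and $\kappa<1$ such that $F$ is $\kappa$-Lipschitz from $|\cdot|_k$ to $|\cdot|_{k+1}$ near $z^k$. Moreover:*

*(a) Let $\varrho>0$ be small. Suppose that $|z_0-z^0|_0\le\varrho$, and that $|z_{k+1}-F(z_k)|_{k+1}\le(1-\kappa)\varrho$ whenever $|z_k-z^k|_k\le\varrho$. Then $|z_k-z^k|_k\le\varrho$ for all $k$. If the errors tend to zero, so does $z_k-z^k$.*

*(b) Every map sufficiently $C^1$-close to $F$ has a unique nearby cycle, for which (a) holds with the same constants. This cycle depends smoothly on smooth parameters.*

**Proof:** Take $\kappa_0<1$ larger than the fourth root of the spectral radius, and set $|\xi|_k:=\sum_{j\ge0}\kappa_0^{-j}\|DF^j(z^k)\xi\|$. Then $DF(z^k)$ has norm at most $\kappa_0$, so any $\kappa\in(\kappa_0,1)$ will do. Part (a) follows by induction, and part (b) from the contraction mapping and implicit function theorems. □

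In particular, attracting cycles survive small changes in $\mathcal P$ and $\mathcal D$. (We identify nearby subspaces by orthogonal projection.)

## 4 An Attracting Cycle

In this section we prove the following.

**Theorem 4.1** *There is an orthogonal system, with at least one ballast coordinate, whose centering map has an attracting cycle.*

We begin with a system of four coordinates that has a periodic orbit for suitably chosen step lengths. We then add coordinates that force the ratio test to choose those lengths, and to correct them when the orbit is perturbed. These additions destroy orthogonality, which we restore at the end.

Lemmas 4.1 and 4.2 involve short computations with rational numbers, whose values we display rounded. The symbol $\delta$ denotes a first-order variation.

### 4.1 The core

The *core* is the orthogonal system parametrized by

$$x=(X+u,\ X-u,\ 1+u,\ 1-u),\qquad s=(1+v,\ 1-v,\ Y-v,\ Y+v).$$

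Adding and subtracting the equations of (3.1) in pairs gives, with $h:=v\dot u+u\dot v$,

$$\dot X=1-h,\qquad \dot Y=1+h,\qquad \dot u+X\dot v+v\dot X=0,\qquad Y\dot u-\dot v+u\dot Y=0. \tag{4.1}$$

These equations are invariant under $J(u,v,X,Y):=(v,-u,Y,X)$. The map $J$ has order four and exchanges primal and dual.

Let $r:=24/25$ and $u_0:=5/7$, so that $(1+r)u_0^2=1$. At the point

$$z^0:=(u,v,X,Y)=(u_0,\ ru_0,\ r^2+r-1,\ r),$$

the solution of (4.1) is

$$\dot u=\dot v=-u_0/r,\qquad \dot X=(1+r)/r,\qquad \dot Y=-(1-r)/r. \tag{4.2}$$

The step with lengths $(r(1-r),\,r(1+r))$ leads to $Jz^0$. Put $\tau:=r(1-r)$, so that $r(1+r)=49\tau$. The points $z^k:=J^kz^0$ therefore form a periodic orbit, which we call the *loop*, with step lengths

$$(p_k,q_k)=(\tau,49\tau)\ \text{ for even }k,\qquad (p_k,q_k)=(49\tau,\tau)\ \text{ for odd }k. \tag{4.3}$$

The first coordinate behaves as follows.

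| $k$ | $x$ | $s$ | $\dot x$ | $\dot s$ |
|---|---|---|---|---|
| 0 | 1.5959 | 1.6857 | 1.2976 | −0.7440 |
| 1 | 1.6457 | 0.2857 | −0.7857 | 0.7440 |
| 2 | 0.1673 | 0.3143 | 2.7857 | 0.7440 |
| 3 | 0.2743 | 1.7143 | 0.7024 | −0.7440 |

The second coordinate is the first shifted by two steps. The other two are odd shifts of it, with $x$ and $s$ exchanged. Thus the loop is positive, and all ratios of successive components exceed $0.1$.

We next give a rule for the step lengths that stabilizes the loop. Consider the affine functions

$$L^P_0:=u/u_0-\tfrac2{15}X+\text{const},\qquad L^D_0:=v/u_0+Y+\text{const}.$$

Both decrease from $z^0$ to $z^1$. Choose the constants so that each is multiplied by $\epsilon$ in this step. Both are then positive at $z^0$. Composing with $J^{-k}$, and exchanging the labels for odd $k$, gives a function $L^P_k$ of $x$ and a function $L^D_k$ of $s$. Near $z^k$, the *reference rule* chooses the lengths that multiply both $L_k^P$ and $L^D_k$ by $\epsilon$.

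**Lemma 4.1** *Under the reference rule, every solution of the iteration linearized along the loop tends to zero geometrically.*

**Proof:** By symmetry, it suffices to study one step from $z^0$ followed by $J^{-1}$. Write $U,V,U',V'$ for $\delta u,\delta v,\delta\dot u,\delta\dot v$ divided by $u_0$. Linearizing (4.1) gives

$$\begin{aligned}
rU'+V'&=(1+r)\,\delta h+(U+V)/r,\\
rU'-V'&=-\delta h+(\delta Y+(1-r)U)/r,\\
U'+(r^2+r-1)V'&=r\,\delta h+(\delta X-(1+r)V)/r.
\end{aligned}$$

The solution is

$$\begin{pmatrix}\delta h\\U'\\V'\end{pmatrix}=
\begin{pmatrix}1.2331&-0.0987&-1.1897&-3.6026\\0.6165&0.4932&-0.0306&-1.2588\\1.8250&-0.6669&-1.2608&-4.8110\end{pmatrix}
\begin{pmatrix}\delta X\\\delta Y\\U\\V\end{pmatrix}.$$

By (4.2), the values of $\delta X+(1+r)U$ and $\delta Y-(1-r)V$ after the step do not depend on $\delta p$ or $\delta q$. The step changes them by $\tau((1+r)U'-\delta h)$ and $49\tau(\delta h-(1-r)V')$, respectively. Marking with a hat the variations after the step and $J^{-1}$, we find

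$$\begin{aligned}
\delta\hat Y+1.96\,\hat V&=0.999\,\delta X+0.041\,\delta Y+2.003\,U+0.044\,V,\\
\delta\hat X+0.04\,\hat U&=2.183\,\delta X+0.865\,\delta Y-2.144\,U-6.457\,V,
\end{aligned} \tag{4.4}$$

with errors below $0.001$ in the coefficients on the right. The reference rule gives

$$\hat V-\tfrac2{15}\delta\hat Y=\epsilon\,(U-\tfrac2{15}\delta X),\qquad \hat U-\delta\hat X=-\epsilon\,(V+\delta Y). \tag{4.5}$$

Consider the symmetric convex body

$$|\delta X|\le1,\qquad|\delta Y|\le3,\qquad|U-\delta X|\le0.05,\qquad|V-\tfrac2{15}\delta Y|\le0.02.$$

On this body, the right-hand sides of (4.5) are at most $0.01$ and $0.035$ in absolute value, since $\epsilon\le0.01$. Those of (4.4) are at most $3.26$ and $0.31$. Hence $|\delta\hat Y|\le2.7$ and $|\delta\hat X|\le0.31$. The body is thus mapped into $0.9$ times itself. □

The next computation will control the differences between repeated copies of a core coordinate. For one coordinate of the loop and $\lambda>0$, define

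$$R_k:=I-\frac1{s+\lambda x}\begin{pmatrix}p_k\\\lambda q_k\end{pmatrix}\begin{pmatrix}\dot s&\dot x\end{pmatrix}, \tag{4.6}$$

with $x,s,\dot x,\dot s$ evaluated at time $k$.

**Lemma 4.2** *Take $\lambda=4/5$ for the first two coordinates and $\lambda=5/4$ for the last two. Then $R_3R_2R_1R_0$ has spectral radius less than one.*

**Proof:** Exchanging primal and dual replaces $\lambda$ by $1/\lambda$, and a shift in time does not change the spectrum. So it suffices to treat the first coordinate. There

$$R_1R_0=\begin{pmatrix}0.4763&0.3122\\0.3694&0.3460\end{pmatrix},\qquad R_3R_2=\begin{pmatrix}3.3222&5.3002\\-2.4603&-8.2667\end{pmatrix}.$$

The product has trace in $(-0.10,-0.08)$ and determinant in $(-0.72,-0.70)$. Its characteristic polynomial is therefore negative at $0$ and positive at $\pm1$. □

### 4.2 Followers

A *primal signal* is an affine function of $x$. Its *profile* is the list of its four values along the loop. Dual signals are defined in the same way.

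To add a *primal follower* whose *input* is the primal signal $L$, we replace $\mathcal P$ by $\{(x,L(x)):x\in\mathcal P\}$ and $\mathcal D$ by $\mathcal D\times\mathbf R$. The direction in the old coordinates is unchanged, and the new equation of (3.1) determines the new component of $\dot s$. We call the new dual variable the *output*. A *dual follower* is defined by exchanging primal and dual.

When we discuss a single follower, subscripts denote time. Suppose the input of a primal follower has the positive profile $(x_k)$, and put $\rho_k:=x_{k+1}/x_k$. Along the loop, the output obeys

$$s_{k+1}=g_ks_k+\frac{q_k}{x_k},\qquad g_k:=1-\frac{q_k}{p_k}(\rho_k-1). \tag{4.7}$$

If $|g_0g_1g_2g_3|<1$, this has a unique periodic solution, which we use to extend the loop. Put $\pi_k:=s_{k+1}/s_k$. We use three terms.

- The follower is *admissible* if $|g_0g_1g_2g_3|<1$, the periodic output is positive, and all $\rho_k$ and $\pi_k$ exceed $\epsilon$.
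- It is a *blocker for step $k$* if the same conditions hold, except that $\rho_k=\epsilon$.
- It *resets at step $k$* if $g_k=0$.

These properties are unchanged when the input is multiplied by a positive constant.

**Lemma 4.3** *For small $\eta>0$, the primal follower with input $1+\eta(X+u)$ and the dual follower with input $1+\eta(Y+v)$ are admissible. Once they are added to the core, every vector in $\mathbf R^4$ is the profile of a primal signal and of a dual signal. Also, along the periodic output of the dual follower, $\sum_kq_k\dot x_k$ has a negative derivative with respect to the constant term of the input.*

**Proof:** Let $\zeta:=X+u$. From (4.2) and (4.3), $\sum q_k=4r$ and $\sum q_k\dot\zeta_k=8r$. Hence $g_0g_1g_2g_3=1-8r\eta+O(\eta^2)$, and the periodic output is $1/(2\eta)+O(1)$. All ratios tend to one as $\eta\to0$, so the follower is admissible. Moreover

$$\dot s\to1-\dot\zeta/2=(\dot Y-\dot u)/2.$$

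Along the loop, $\dot u$ is proportional to $(1,1,-1,-1)$, $\dot v$ is proportional to $(1,-1,-1,1)$, and $\dot Y$ is nonzero with period two. These three vectors are linearly independent. So, for small $\eta$, the dual signals $1,v,Y$ and the output have linearly independent profiles. The dual follower is treated symmetrically.

For the last claim, let $\Psi(\eta)$ be the value of $\sum q_k\dot x_k$. It is a rational function, regular at zero, and

$$\Psi(0)=\sum_k q_k\big(1-(\dot Y_k+\dot v_k)/2\big)=4r,$$

because $Y+v$ is periodic. With constant term $t$ in place of $1$, the sum is $\Psi(\eta/t)/t$. Its derivative at $t=1$ is $-4r+O(\eta)$. □

Fix such an $\eta$, and call the resulting system of six coordinates the *base*.

**Lemma 4.4** *For each $k$, some input profile gives an admissible follower that resets at step $k$, and some input profile gives a blocker for step $k$. This holds for primal and for dual followers.*

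**Proof:** By the symmetries of (4.3), it suffices to treat primal followers and $k\in\{0,1\}$. With $w_k:=x_ks_k/\tau$, equation (4.7) becomes $w_{k+1}=\rho_k\pi_kw_k$, where

$$\pi_k=50-49\rho_k+\frac{49}{w_k}\quad(k\text{ even}),\qquad \pi_k=\frac{50-\rho_k}{49}+\frac1{w_k}\quad(k\text{ odd}).$$

A reset means $\rho_k=50/49$ for even $k$ and $\rho_k=50$ for odd $k$. In either case $w_{k+1}=50$. We give three lists $\rho$ with product one. Each contains a reset, so $g_0g_1g_2g_3=0$.

*Resets at steps 0 and 1.* Take $\rho=(50/49,\ 50,\ 1,\ 49/2500)$. Then $w\approx(2.0,\ 50,\ 50,\ 99)$ and $\pi\approx(24.5,\ 0.02,\ 1.98,\ 1.03)$. All ratios exceed $0.01$.

*A blocker for step 0.* Take $\rho=(\epsilon,\ 49/(2505\epsilon),\ 50/49,\ 50.1)$. Then $w_3=50$, $\pi_3\approx0.01796$, $w_0\approx44.988$, and $\pi_0>1$. Next, $w_1=\epsilon K$, where $K:=(50-49\epsilon)w_0+49$ lies in $(2276,2299)$. Hence

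$$\pi_1=\frac{50}{49}+\frac1\epsilon\Big(\frac1K-\frac1{2505}\Big)\in(1,1/\epsilon),\qquad \pi_2=\frac{2505}{K\pi_1}>\epsilon.$$

*A blocker for step 1.* Take $\rho_0=50/49$ and $\rho_1=\epsilon$. Then $w_1=50$, $\pi_1>1$, and $w_2=\frac{50}{49}\epsilon\,(50.98-\epsilon)$. Take $\rho_2=1+1/w_2$, so that $\pi_2=1$ and $w_3=1+w_2$. The remaining ratio is $\rho_3=(50.98-\epsilon)/w_3>1$. Finally,

$$\pi_3=\frac{50}{49}-\frac{1.98-\epsilon}{49w_3}\in[0.98,1),\qquad \pi_0=\frac{49}{(50.98-\epsilon)\pi_3}>0.9.\qquad\square$$

### 4.3 Making the ratio test follow the reference rule

Suppose that a blocker with input $L$ determines the primal length at step $k$. Then $\gamma L+p\dot L=0$, and so

$$\gamma\,\delta L+p_k\,\delta\dot L+\dot L\,\delta p=0. \tag{4.8}$$

We want this equation to agree with the one for $L^P_k$. We also need $L$ to have a profile from Lemma 4.4. The next lemma lets us meet both requirements.

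**Lemma 4.5** *Let a step $k$ and real numbers $t_2,t_3$ be given. There are finitely many admissible dual followers, whose inputs are signals of the base, and a linear combination $H$ of their outputs, with the following properties.*

*(a) Along the loop, $H$ has the values $0,0,t_2,t_3$ at times $k,k+1,k+2,k+3$.*

*(b) For arbitrary variations of the state at time $k-1$ and of the lengths of step $k-1$, we have $\gamma\,\delta H+p_k\,\delta\dot H=0$ at time $k$.*

*The same holds with primal and dual exchanged.*

**Proof:** Relabel time so that $k=0$, and put $a_j:=p_j/q_j$. By Lemma 4.3, there are dual signals $v_0,\dots,v_3$ of the base whose profiles are the unit vectors. Consider the dual follower with input $\sum_j\xi_jv_j$, where $\xi_3:=1$ and $\xi_0:=1+1/a_3$. It resets at step 3. By Lemma 4.4, it is admissible for $(\xi_1,\xi_2)$ in a nonempty open set $\Xi$.

Its periodic output is given by the following rational functions of $(\xi_1,\xi_2)$:

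$$x_0=p_3,\qquad x_1=g_0x_0+\frac{p_0}{\xi_0},\quad\text{where }g_0=1+a_0-\frac{a_0\xi_1}{\xi_0},$$

$$x_2=\frac{((1+a_1)\xi_1-a_1\xi_2)\,x_1+p_1}{\xi_1},\qquad x_3=\frac{((1+a_2)\xi_2-a_2)\,x_2+p_2}{\xi_2}.$$

Both $g_0-\epsilon$ and $x_1$ are nonconstant affine functions of $\xi_1$, and both are positive at $\xi_1=0$.

Off the loop, the output is updated by $x_+=(1-p\dot s/s)\,x+p/s$. At step 3 the factor in parentheses vanishes on the loop, $s$ and $\dot s$ do not depend on $(\xi_1,\xi_2)$, and $\delta s$ and $\delta\dot s$ are affine in them. So $\delta x_0$ has the form $B_1+B_2x_3$, with $B_1$ and $B_2$ affine in $(\xi_1,\xi_2)$.

At time 0, differentiating $\dot x=(1-x\dot s)/s$ gives

$$\gamma\,\delta x+p_0\,\delta\dot x=(g_0-\epsilon)\,\delta x_0-\frac{p_0}{\xi_0}\,(x_0\,\delta\dot s+\dot x\,\delta s).$$

Whatever the variations, this function of $(\xi_1,\xi_2)$ belongs to the finite-dimensional space

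$$\mathcal V:=\{\text{polynomials of degree at most }2\}+\{(g_0-\epsilon)Bx_3:\ B\text{ affine}\}.$$

This space also contains $x_0$ and $x_1$.

We claim that $x_2$ and $x_3$ are linearly independent modulo $\mathcal V$. Suppose that $\lambda_2x_2+Cx_3$ is a polynomial, where $C=\lambda_3+(g_0-\epsilon)B$ and $B$ is affine.

The residue of $x_3$ along $\xi_2=0$ is $p_2-a_2x_2|_{\xi_2=0}$. It is not identically zero, since it has a pole at $\xi_1=0$. Thus $C$ vanishes on $\xi_2=0$. Evaluating at the zero of $g_0-\epsilon$ gives $\lambda_3=0$, and then $B=\beta\xi_2$ for a constant $\beta$.

The coefficient of $\xi_2^2$ in $\lambda_2x_2+Cx_3$ is now

$$-\beta\,(g_0-\epsilon)(1+a_2)\,a_1x_1/\xi_1.$$

This has a pole unless $\beta=0$. Finally, $x_2$ is not a polynomial, so $\lambda_2=0$. The claim follows.

There is therefore a linear functional on $\mathcal V+\mathrm{span}\{x_2,x_3\}$ that vanishes on $\mathcal V$ and takes the values $t_2,t_3$ on $x_2,x_3$. A rational function that vanishes on $\Xi$ is zero, so this functional is a finite linear combination of evaluations at points of $\Xi$. Add one follower for each of these points, and let $H$ be the same combination of their outputs. □

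We now assemble the pieces. For each $k$, take the profile of a primal blocker for step $k$, scaled to agree with $L^P_k$ at time $k$. It then also agrees with $L^P_k$ at time $k+1$. Lemma 4.5 provides $H$ such that $L^P_k+H$ has exactly this profile. Add the followers that make up $H$, which we call *sensors*, and add the primal follower with input $L^P_k+H$. Do the same for each $L^D_k$.

The resulting system, the *cascade*, has four layers: the core, the two followers of Lemma 4.3, the sensors, and eight blockers. Each input involves only earlier layers.

**Proposition 4.1** *The loop is an attracting cycle of the centering map of the cascade.*

**Proof:** At each step of the loop, exactly one primal and one dual ratio equal $\epsilon$, and all other ratios are larger. So the loop is an orbit of $F$, and near it the lengths are determined by the two designated blockers.

Consider any solution of the linearized iteration. From the second step on, Lemma 4.5 shows that $H$ contributes nothing to (4.8): part (a) gives $\dot H=0$, and part (b) removes the other terms. Thus $\delta p$ and $\delta q$ are those of the reference rule. By Lemma 4.1, they and the variations of the core tend to zero.

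The variation of each output satisfies a scalar linear recurrence with coefficients $g_k$. It is forced by $\delta p$, $\delta q$, and the variations in earlier layers. Since $|g_0g_1g_2g_3|<1$, induction on the layers shows that all variations tend to zero. Hence the derivative of $F^4$ has spectral radius less than one. □

### 4.4 Restoring orthogonality

**Proof of Theorem 4.1:** Let $M$ be a large integer. Give the coordinates in the four layers the weights $M^3,M^2,M,1$, respectively. We first perturb the cascade so that it is orthogonal for the weighted inner product.

Start with the core and add the followers one at a time, layer by layer. Suppose that $W$ and $W'$ are orthogonal complements for the diagonal weight matrix $D$. Suppose also that the next follower is primal, has weight $\omega$, and has an input with linear part $l^Tx$. Use the direction spaces

$$\{(\xi,\ l^T\xi):\xi\in W\}\qquad\text{and}\qquad\{(\xi'-\omega tD^{-1}l,\ t):\xi'\in W',\ t\in\mathbf R\}.$$

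These are again orthogonal complements. Since $l$ is supported on earlier layers, $\omega D^{-1}l=O(1/M)$. Dual followers are treated symmetrically.

The final direction spaces therefore converge to those of the cascade as $M\to\infty$. Translate them to pass through the initial point of the loop. By Proposition 4.1 and Lemma 3.1, for large $M$ this *weighted system* has an attracting cycle, as close to the loop as we wish.

Next replace each coordinate $i$ by as many copies as its weight. Embed $\mathcal P$ and $\mathcal D$ as vectors that are constant on each set of copies. The weighted inner product then becomes the standard one. Let $Z_i$ be the space of vectors that are supported on the copies of $i$ and have sum zero. We enlarge the direction spaces as follows.

- For a primal follower, add $Z_i$ to the dual direction space.
- For a dual follower, add $Z_i$ to the primal direction space.
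- For a core coordinate, introduce $M^3-1$ ballast coordinates and identify their space isometrically with $Z_i$. With $\lambda$ as in Lemma 4.2, add $\{(\xi,\sqrt\lambda\,\xi):\xi\in Z_i\}$ to the primal direction space and $\{(-\sqrt\lambda\,\xi,\ \xi):\xi\in Z_i\}$ to the dual one. The second entry of each pair lies in the ballast coordinates.

The result is an orthogonal system. On points that are constant on copies and zero on the ballast, its centering map is that of the weighted system. So the cycle lifts to this system. Each blocker has a single copy, so the ratio tests have no ties.

The linearization along the lifted cycle splits into that of the weighted system and one block for each $Z_i$. Indeed, the direction spaces split in this way, and the coefficients of the linearized equations are constant on copies. Moreover, $\delta p$ and $\delta q$ depend only on the first part and act only on it.

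For a follower, the block is multiplication by $g_k$, which is stable over a period. For a core coordinate, the ballast equations give $\delta\dot s=\lambda\,\delta\dot x$ on $Z_i$. Combined with

$$s\,\delta\dot x+x\,\delta\dot s=-(\dot s\,\delta x+\dot x\,\delta s),$$

this shows that $(\delta x,\delta s)$ is multiplied by the matrix $R_k$ of (4.6). The quantities $g_k$ and $R_k$ are evaluated on a cycle close to the loop. By Lemma 4.2 and continuity, every block is stable for large $M$. □

## 5 From the Centering Map to the IIP Method

Take the system of Theorem 4.1. Translate $\mathcal P$ and $\mathcal D$ by adding a large constant $\Lambda$ to each ballast coordinate, and from now on treat all coordinates as ordinary. In a former ballast coordinate, (3.1) reads

$$(s_i/\Lambda)\,\dot x_i+(x_i/\Lambda)\,\dot s_i=1/\Lambda.$$

As $\Lambda\to\infty$ this tends to the ballast equation, and the ratios in this coordinate tend to one. After undoing the translation, the new centering map converges to $F$ in $C^1$ near the cycle. Lemma 3.1 gives

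**Corollary 5.1** *There is an orthogonal system without ballast whose centering map has an attracting cycle.* □

### 5.1 The strictly feasible case

**Proof of Theorem 2.1:** Choose $A$, $b$, and $c$ so that the translated spaces are $\{x:Ax=b\}$ and $\{c-A^Ty:y\in\mathbf R^m\}$. For large $\Lambda$, the translated cycle consists of strictly feasible points. Near it, $\mu$ is of exact order $\Lambda^2$, because there is at least one ballast coordinate. The same is true of $\nu:=\sigma\mu$, uniformly for $\sigma\in[\underline\sigma,1]$.

At a feasible point, set $(\dot x,\dot s):=(\Delta x,\Delta s)/\nu$. The last equation of (2.1) becomes

$$s_i\dot x_i+x_i\dot s_i=1-x_is_i/\nu=1+O(\Lambda^{-2})$$

in the original ordinary coordinates. In the former ballast coordinates it becomes

$$(s_i/\Lambda)\,\dot x_i+(x_i/\Lambda)\,\dot s_i=(1-x_is_i/\nu)/\Lambda=O(\Lambda^{-1}).$$

The derivatives of the error terms satisfy the same bounds. The step sizes are of order $1/\nu$, so the caps in (2.2) are inactive. Hence, after undoing the translation, the IIP iteration on feasible points converges to $F$ in $C^1$ near the cycle, uniformly in $\sigma$.

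Fix $\varrho$ so that the four closed balls of Lemma 3.1 are disjoint and are positive in the ordinary coordinates. Then fix $\Lambda$ so large that the translated balls are positive, Lemma 3.1(b) applies, and the error in one step is at most $(1-\kappa)\varrho/2$.

Now perturb the data slightly, and take any starting point, feasible or not, close to the first point of the cycle. Strict feasibility persists, which gives (a). The residuals never increase. So, while the iterates remain near the cycle, they are uniformly close to the unperturbed affine spaces. By continuity, their projections onto those spaces follow $F$ with error at most $(1-\kappa)\varrho$. Lemma 3.1(a) gives (b).

The step sizes are bounded away from zero near the cycle, so the residuals tend to zero. For constant $\sigma$, the iteration on feasible points of the perturbed problem is $C^1$-close to $F$, and so it has an attracting cycle. The projections of the iterates onto the perturbed affine spaces follow this iteration with errors tending to zero. Lemma 3.1 gives (c). □

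### 5.2 The strictly infeasible case

Here the real primal iterates will shrink to zero in all but one coordinate, while a projective image of them follows the cycle. The change of variables is of the kind used in [15, Section 4].

**Proof of Theorem 2.2:** Take the system of Corollary 5.1, with $N$ coordinates. We may assume that $W^\perp$ contains a positive vector. Indeed, if it does not, Gordan's theorem gives a nonzero nonnegative vector in $W$. A small rotation of the two direction spaces then puts a positive vector in $W$ and preserves the attracting cycle, and we exchange primal and dual.

Write $\mathcal P=\{\bar x:\bar A\bar x=f\}$ and $\mathcal D=\{\bar c-\bar A^Ty\}$, with $\bar A$ of full row rank. Consider the problem

$$\min\ \bar c^Tx,\qquad \bar Ax=-f,\qquad x'=1,\qquad (x,x')\ge0, \tag{5.1}$$

which has $n=N+1$ variables. Choose $\bar y$ with $\bar s:=-\bar A^T\bar y>0$. For a point $\bar x$ of the cycle,

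$$(-f)^T\bar y=\bar x^T\bar s>0.$$

Appending a small negative multiplier for the equation $x'=1$ shows that (5.1) is strictly infeasible.

Start from $x=\phi_0\bar x^0$, $s=s^0$, $x'=1$, and $s'=S$. Here $(\bar x^0,s^0)$ is on the cycle, $S$ is large, and $\phi_0\in(0,1]$ is small. Choose the dual multipliers to make this point dual feasible.

We show by induction that $x=\phi\bar x$, where $0<\phi\le\phi_0$ and the *shadow iterate* $(\bar x,s)\in\mathcal P\times\mathcal D$ is within $\varrho$ of the cycle, and that $s'\ge S/2$.

Under this hypothesis, $\nu:=\sigma\mu\ge\underline\sigma S/(2n)$. We have $\bar A\Delta x=-(1+\phi)f$. Define

$$\dot x:=\frac{\Delta x+(1+\phi)\bar x}{\nu},\qquad \dot s:=\frac{\phi\,\Delta s}{\nu}.$$

Then (2.1) gives

$$\dot x\in W,\qquad\dot s\in W^\perp,\qquad s\dot x+\bar x\dot s=e+\bar xs/\nu.$$

Put $p:=\gamma T(\bar x,\ \dot x-(1+\phi)\bar x/\nu)$ and $q:=\gamma T(s,\dot s)$. These differ from the lengths used by the centering map by $O(1/\nu)$.

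In the extra coordinate, $\Delta x'=0$ and $\Delta s'=\nu-s'\ge-s'$. For large $S$, therefore, neither this coordinate nor the caps affect (2.2), and

$$\alpha_P=\phi p/\nu,\qquad \alpha_D=\phi q/\nu.$$

The next iterate has $x_+=\phi_+\bar x_+$, where

$$\phi_+=\phi-(1+\phi)\alpha_P>0,\qquad \bar x_+=\bar x+\frac{p}{1-(1+\phi)p/\nu}\,\dot x,\qquad s_+=s+q\dot s.$$

Thus the shadow iterate follows the centering map with error $O(1/S)$. For large $S$, Lemma 3.1(a) keeps it within $\varrho$ of the cycle.

The recursion for $\phi$ shows that the primal step sizes so far sum to at most $\phi_0$. Near the cycle, $\alpha_D/\alpha_P=q/p\le C$ for a constant $C$. If $\phi_0\le1/(2C)$, the dual step sizes sum to at most $1/2$, and so

$$s'\ge S\prod(1-\alpha_D)\ge S/2.$$

This completes the induction and proves that the step sizes are summable.

The vectors $x$ and $s$ are bounded. Also, $s'_+$ is a convex combination of $s'$ and $\nu\le(s'+x^Ts)/2$, so $s'$ is bounded. Hence so are the dual multipliers. All these bounds are independent of the choice of the $\sigma_k$.

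Now let $(A,b,c)$ be the data of (5.1), and let $y^*$ be the multiplier part of a certificate. Replacing $c$ by $c-tA^Ty^*$ and $y_0$ by $y_0-ty^*$ translates each $y_k$ and changes nothing else. For large $t$ we obtain $b^Ty_k\le-1$ for all $k$. Every limit of positive multiples of the $y_k$ then has $b^Ty\le0$, so it is not a certificate.

Finally, $\Delta s=\nu\dot s/\phi$, where $\dot s$ is bounded and has a negative component bounded away from zero, and $|\Delta s'|=O(\nu)$. So any nonnegative limit of positive multiples of $(\Delta s,\Delta s')$ is zero. A certificate cannot have zero slack, because $A$ has full row rank. □

## 6 Extension to Mehrotra's Method

In the example of Section 5.1, the corrector $\Delta x^a\Delta s^a$ need not be small relative to $\sigma\mu$. We remedy this by adding one much larger coordinate that is only weakly coupled to the others.

**Proof of Theorem 2.3:** Use the system constructed for Corollary 5.1, with $M$ and $\Lambda$ large. Let $i$ and $j$ be two copies of the dual follower of Lemma 4.3. Put $d:=(e_i-e_j)/\sqrt2$, where $e_i$ and $e_j$ are unit vectors, so that $d\in W$.

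For small $\theta$, the system $(\mathcal P,\ \mathcal D-\theta d)$ has an attracting cycle $z^k(\theta)$ that is smooth in $\theta$. Along it, define

$$G(\theta):=\sum_{k=0}^3q_k\,d^T\dot x^k.$$

We claim that

$$G(0)=0,\qquad G'(0)>0. \tag{6.1}$$

Exchanging $i$ and $j$ takes the system with parameter $\theta$ to the one with parameter $-\theta$. So $G(0)=0$, the derivatives of the cycle at $\theta=0$ are multiples of $d$, and the derivatives of the step lengths vanish. The derivative of $\dot s$ is a multiple of $d$ lying in $W^\perp$, so it also vanishes. To first order, the two copies therefore behave as followers whose inputs are shifted by $-\theta/\sqrt2$ and $\theta/\sqrt2$. The last assertion of Lemma 4.3 persists for a cycle close to the loop, and it gives $G'(0)>0$.

Now fix a small $t>0$, and then a large $\Gamma$. Consider the orthogonal system with one more coordinate whose points are

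$$(x,\ \Gamma+t\,d^Tx),\qquad(\tilde s-\theta d,\ \Gamma+\theta/t),\qquad x\in\mathcal P,\quad\tilde s\in\mathcal D,\quad\theta\in\mathbf R.$$

We apply Mehrotra's method to the corresponding linear programs, at feasible points with $(x,\tilde s)$ near the cycle and $\theta$ small. A prime marks the new coordinate. The constants in $O(\cdot)$ are independent of $t$ and $\Gamma$, while $o(1)$ refers to $\Gamma\to\infty$ with $t$ fixed. We have $\mu=(1+o(1))\Gamma^2/n$.

*The predictor.* Divided by $\Gamma$, the predictor converges to the solution $(\xi,\zeta)$, in the direction spaces, of

$$s\xi+x\zeta=0\ \text{ in the old coordinates},\qquad \xi'+\zeta'=-1.$$

Its old components are $O(t)$, and $\xi'=O(t^2)$. On the cycle with $\theta=0$, symmetry shows that the old part of $\zeta$ is $t(1+O(t^2))d$. By continuity, $\zeta/t$ has a negative old component, bounded away from zero, throughout a neighborhood that does not depend on $t$.

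So the dual predictor step size is $o(1)$, while the primal predictor step multiplies $x'$ by $1+O(t^2)+o(1)$. The old coordinates contribute $o(\Gamma^2)$ to $\mu^a$. It follows that $\sigma=1+O(t^2)+o(1)$.

*The combined direction.* Divide this direction by $\sigma\mu$ to obtain $(\dot x,\dot s)$. Then

$$s\dot x+x\dot s=e+O(t^2)+o(1)\ \text{ in the old coordinates},\qquad \dot x'+\dot s'=o(1).$$

The second equation says that $\dot\theta=-t^2d^T\dot x+o(1)$. Neither the new coordinate nor the caps affect the step sizes. Choose $\Gamma$ so that the $o(1)$ terms are at most $t^4$.

*The iterates.* In each step, $\theta$ changes by $O(t^2)$. The old coordinates $z_k$ follow the centering map of $(\mathcal P,\mathcal D-\theta_kd)$ with error $O(t^2)$. Start on the cycle with $\theta_0=0$. While $\theta_k$ stays in a small fixed interval, the contraction of Lemma 3.1 gives $z_k-z^k(\theta_k)=O(t^2)$. Summing over four steps, we get

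$$\theta_{k+4}=\theta_k-t^2G(\theta_k)+O(t^4).$$

By (6.1),

$$|\theta_{k+4}|\le\big(1-t^2G'(0)/2\big)|\theta_k|+O(t^4).$$

For small $t$, induction now shows that $\theta_k=O(t^2)$ for all $k$. Thus the iterates remain in a compact subset of the open orthant.

With $t$ and $\Gamma$ fixed, the iteration is continuous in the data and the current point. As in Section 5.1, a sufficiently small perturbation of the data and the starting point adds errors of at most $t^4$ to each step of the projected iterates. The same estimates then apply. □

## 7 Concluding Remarks

The IIP method with the rule (2.2) is not globally convergent for any $\gamma\in[0.99,1)$, and no rule for choosing $\sigma$ in a fixed interval $[\underline\sigma,1]$ repairs it. Likewise, the conclusion of Todd's convergence theorem [15, Theorem 5.1] fails for this method, even when the problem is strictly infeasible and every dual iterate is feasible. The caps in (2.2) are never active in our examples. So merely permitting steps longer than one, which is among the suggestions of [15, Section 5.3], does not remove the failures.

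Separate primal and dual step sizes are essential to the cycle. At a feasible point, a common step size $\alpha$ multiplies the duality gap by $1-\alpha(1-\sigma)$. The two objective values need not improve individually (see Mizuno, Todd, and Tunçel [12]), and with unequal steps the losses can cancel the gains.

Our results have several limits. The dimension is large and not explicit, and the starting points are badly centered. We do not claim that the example of Theorem 2.2 survives arbitrary perturbations. We do not know whether failure can occur from a start with $x_0=s_0$ a multiple of $e$, with a common step size, or for every $\gamma\in(0,1)$.
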